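\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leb}{Leb}

\title{On the Fastest Possible Convergence of Samplers with Bounded Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every positive $C^1$ density on $\R^d$ we determine, up to absolute constants, the best rate of convergence in total variation that a Markov process of unit speed can have. This gives a necessary and sufficient condition for the existence of an exponentially ergodic sampler with bounded speed. On one-dimensional Student targets we show that the Zig-Zag process is optimal, including the leading constant.
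\end{abstract}

\section{Introduction}

The Zig-Zag process \cite{BFR} and the Bouncy Particle Sampler \cite{BVD} with velocities on the sphere explore a distribution $\pi$ by moving a particle at constant speed. Their convergence has mostly been studied for one algorithm and one class of targets at a time. Exponential ergodicity of the Zig-Zag process on light tailed targets is proven in \cite{BRZ}, and subgeometric bounds for heavy tails are given in \cite{ADW}. Vasdekis and Roberts \cite{VR} showed that on a one-dimensional Student target with $\nu$ degrees of freedom the Zig-Zag process has every polynomial order below $\nu$ and none above. This is twice the order of Random Walk Metropolis. The same doubling holds for the guided walk \cite{LZL}.

The lower bound in \cite{VR}, credited there to Anthony Lee, uses nothing about the algorithm except its speed: at time $t$ the particle cannot have reached the mass at distance more than $t$. The same argument rules out exponential ergodicity on heavy tails \cite{SUZZ}. It leads to a question about the target alone. Given $\pi$, how fast can \emph{any} process of unit speed converge to it?

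Distance is not the only obstruction, since bottlenecks also slow a sampler down. For finite Markov chains, Chen, Lov\'asz and Pak \cite{CLP} identified the best mixing time of a lift with the cost of a multicommodity flow (see also \cite{ATS}). On continuous spaces, \cite{RS,EL} show that lifting gains at most about a square root over the reversible dynamics, and \cite{GRW} extends this limitation to subgeometric rates. These results either concern a fixed level of accuracy or give a bound in one direction. To our knowledge, the best possible decay of the total variation distance has not been identified for a general target, nor have the targets that admit an exponentially ergodic sampler of bounded speed.

In this paper we settle both questions. We apply the argument of \cite{VR} to functions that are allowed to violate the Lipschitz bound, at a price. This gives a lower bound $\Lambda(t)$ that is valid for all samplers. Our main result is that there is no other obstruction: for every target, a single sampler attains $\Lambda$ at all large times, up to absolute constants. No assumption is made on the tails, the modes or the regularity of the rate. We give examples showing that the resulting criterion for exponential ergodicity differs from the Poincar\'e and Cheeger inequalities, and from the distance and bottleneck bounds taken together.

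Section 2 contains the definitions and the statements, and Section 3 the proofs. Section 4 explains what the results do and do not say about practical algorithms.

\section{Results}

We make one assumption on the target, which is in force throughout.

\begin{assumption}
The probability measure $\pi$ on $\R^d$ has density $\pi(x)=\exp\{-U(x)\}$ with $U\in C^1(\R^d)$.
\end{assumption}

\begin{definition}
A \emph{sampler} for $\pi$ is a time-homogeneous Markov process $(Z_t)_{t\geq0}$ on a standard Borel space $E$, with an invariant probability measure $\mu$ and a measurable map $\chi:E\to\R^d$ that sends $\mu$ to $\pi$. It has \emph{unit speed} if the paths of the position $X_t=\chi(Z_t)$ are $1$-Lipschitz. We write
\[
\Delta_z(t)=\|\PP_z(Z_t\in\cdot)-\mu\|_{TV},\qquad \bar\Delta(t)=\int\Delta_z(t)\,\mu(dz),
\]
where $\|\eta\|_{TV}=\sup_A|\eta(A)|$. For a positive non-increasing function $r$, the sampler \emph{converges at rate $r$} if $\Delta_z(t)\leq M(z)r(t)$ for all $z\in E$ and $t>0$, with $M$ finite and measurable. The cases $r(t)=t^{-k}$ and $r(t)=e^{-ct}$, with $k,c>0$, are polynomial ergodicity of order $k$ and exponential ergodicity.
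\end{definition}

The auxiliary variables are unrestricted. After a linear change of time, the definition includes every Zig-Zag process, whatever its refresh rate, and every other piecewise deterministic sampler with continuous positions and bounded velocities.

\begin{definition}
For a Lipschitz function $f:\R^d\to\R$ let $\cE(f)=\int(|\nabla f|-1)^+\,d\pi$. For $t>0$ let
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\sup\left\{\pi(f\geq t)-\cE(f)\ :\ f\geq0 \text{ Lipschitz},\ \pi(f=0)\geq\tfrac12\right\}.
\end{equation}
\end{definition}

\begin{remark}
The function $\Lambda$ is non-increasing and contains both classical obstructions. Taking $f=\dist(\cdot,A)$ gives the distance bound
\begin{equation}\label{eq:dist}
\Lambda(t)\geq\pi(\dist(\cdot,A)\geq t)\qquad\text{if }\pi(A)\geq\tfrac12 .
\end{equation}
Taking $f=tg$, with $g$ Lipschitz, gives the bottleneck (or conductance) bound
\begin{equation}\label{eq:cond}
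\Lambda(t)\geq\pi(g=1)-t\int|\nabla g|\,d\pi\qquad\text{if }0\leq g\leq1,\ \pi(g=0)\geq\tfrac12 .
\end{equation}
Formula \eqref{eq:Lambda} is modelled on the cuts that Ford and Fulkerson \cite{FF} used for network flows over time.
\end{remark}

\begin{theorem}[The optimal rate of convergence]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Every unit speed sampler for $\pi$ satisfies, for all $t>0$,
\[
\bar\Delta(t)\geq\Lambda(2t)\qquad\text{and}\qquad\mu\{z:\Delta_z(t)\geq\Lambda(5t)\}\geq\tfrac14 .
\]
\item[(ii)] There exist a unit speed sampler for $\pi$, and finite times $t_*$ and $t_*(z)$, $z\in E$, such that
\[
\bar\Delta(t)\leq48\,\Lambda(t/1200)\quad\text{for }t\geq t_*,\qquad
\Delta_z(t)\leq24\,\Lambda(t/1200)\quad\text{for }t\geq t_*(z).
\]
\end{enumerate}
\end{theorem}

The numerical constants depend neither on $\pi$ nor on $d$, and we have not optimised them. One sampler is optimal at all large times simultaneously, however irregularly $\Lambda$ decays.

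\begin{corollary}\label{cor:iff}
The target $\pi$ has an exponentially ergodic unit speed sampler if and only if there are $c,C>0$ such that
\[
\pi(f\geq t)\leq Ce^{-ct}+\int(|\nabla f|-1)^+\,d\pi
\]
for all $t>0$ and all Lipschitz $f\geq0$ with $\pi(f=0)\geq1/2$. The same equivalence holds for the rates $t^{-k}$ and $\exp\{-ct^a\}$, where $k,a>0$ are fixed and $c>0$ is unspecified.
\end{corollary}

The answer is explicit in the following two situations. The first includes all the targets considered in \cite{VR}.

\begin{corollary}\label{cor:explicit}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $x\cdot\nabla U(x)\geq d-1$ outside a compact set. Then, for large $t$, every unit speed sampler has $\bar\Delta(t)\geq\pi(|x|>3t)$, and some unit speed sampler has $\bar\Delta(t)\leq48\,\pi(|x|>t/2400)$.
\item[(b)] Let $d=1$ and $T(x)=\min\{\pi((-\infty,x]),\pi([x,\infty))\}$. An exponentially ergodic unit speed sampler exists if and only if there is $c>0$ such that
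\begin{equation}\label{eq:oned}
\log\frac1{T(x)}\geq c\max\left\{|x|,\frac{T(x)}{\pi(x)}\right\}\qquad\text{for all }x\in\R .
\end{equation}
\end{enumerate}
\end{corollary}

By (a), in any dimension the optimal rate is $t^{-\nu}$ for a Student target, and it is of the form $\exp\{-ct^a\}$ when $U(x)=|x|^a+\text{const}$ outside a compact set. For a Gaussian target it is faster than any exponential.

The next two examples show that $\Lambda$ cannot be replaced by the familiar quantities. We write $\langle x\rangle=\sqrt{1+x^2}$.

\begin{proposition}\label{prop:ex}\leavevmode
\begin{enumerate}
\item[(a)] The density on $\R$ proportional to $\exp\{-\langle x\rangle-\sin^2(x)\log\langle x\rangle\}$ satisfies neither a Poincar\'e nor a Cheeger inequality, but it has an exponentially ergodic unit speed sampler.
\item[(b)] Let $\xi$ have density proportional to $e^{-\langle x\rangle}$, let $\zeta$ be an independent standard normal variable, and let $\pi$ be the law of $(\xi,\ \sin(\xi^2)+\zeta/\langle\xi\rangle)$. The right-hand sides of \eqref{eq:dist} and \eqref{eq:cond} are at most $Ce^{-ct}$, uniformly in $A$ and $g$. However, $\Lambda(t)\geq e^{-C\sqrt t}$ for large $t$, so no unit speed sampler is exponentially ergodic.
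\end{enumerate}
\end{proposition}

Finally, we return to the setting of \cite{VR}, where the constants can be found exactly. The canonical one-dimensional Zig-Zag process lives on $\R\times\{-1,+1\}$. It moves with velocity $\theta$ and reverses this velocity at rate $[\theta U'(x)]^+$.

\begin{theorem}[Exact optimality of the Zig-Zag process]\label{thm:zz}
Let $\pi$ be the Student distribution on $\R$ with $\nu>0$ degrees of freedom. Every unit speed sampler satisfies
\[
\liminf_{t\to\infty}\frac{\bar\Delta(t)}{2\,\pi(|x|>t/2)}\geq1 ,
\]
and for the canonical Zig-Zag process this ratio converges to $1$.
\end{theorem}

\section{Proofs}

We write $\pi(h)=\int h\,d\pi$, and $|Q|$ for the total mass of a measure $Q$. We will use the following minimax theorem.

\begin{theorem}[Fan \cite{Fan}]\label{thm:fan}
Let $\mathcal K$ be a non-empty compact convex subset of a Hausdorff topological vector space and let $\mathcal Y$ be a convex set. Suppose that $\Psi:\mathcal K\times\mathcal Y\to\R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal K}\sup_{\mathcal Y}\Psi=\sup_{\mathcal Y}\min_{\mathcal K}\Psi$.
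\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $f$ be as in \eqref{eq:Lambda} and start the sampler from $\mu$. Each $X_s$ has a density, so almost surely $f$ is differentiable at $X_s$ for almost every $s$. Hence
\[
|f(X_t)-f(X_0)|\leq t+\int_0^t(|\nabla f(X_s)|-1)^+\,ds .
\]
The integral has mean $t\,\cE(f)$, so for $a>0$ Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP_\mu\big(|f(X_t)-f(X_0)|\geq(1+a)t\big)\leq\cE(f)/a .
\end{equation}
Under $\pi\otimes\pi$, the event $\{|f(x)-f(y)|\geq2t\}$ has probability at least $2\pi(f=0)\pi(f\geq2t)\geq\pi(f\geq2t)$. The law of $(X_0,X_t)$ is within $\bar\Delta(t)$ of $\pi\otimes\pi$. Taking $a=1$ we get $\bar\Delta(t)\geq\pi(f\geq2t)-\cE(f)$, which proves the first claim.

If the second claim fails, there is $\lambda<\Lambda(5t)$ with $\mu\{z:\Delta_z(t)\leq\lambda\}\geq3/4$. The set $G=\{z:\Delta_z(t)\leq\lambda,\ f(\chi(z))=0\}$ then has $\mu(G)\geq1/4$. By \eqref{eq:markov} with $a=4$,
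\[
\mu(G)\big(\pi(f\geq5t)-\lambda\big)\leq\PP_\mu(Z_0\in G,\ f(X_t)\geq5t)\leq\cE(f)/4 .
\]
So $\pi(f\geq5t)-\cE(f)\leq\lambda$ for every $f$, which is a contradiction.
\end{proof}

For the upper bound, fix any cube $B=[-b,b]^d$ with $\pi(B)\geq15/16$. Define $\Lambda_B$ as in \eqref{eq:Lambda}, with the supremum restricted to functions that vanish on $B$. Then $\Lambda_B\leq\Lambda$, and we will prove Theorem \ref{thm:main}(ii) with $\Lambda_B$ in place of $\Lambda$. The plan is to find routes from $B$ to almost every point, and then to schedule trips along them. We begin with an estimate along rays.

\begin{lemma}\label{lem:rays}
For a unit vector $e$ let $p_e(r)=r^{d-1}\pi(re)$. Suppose that $R(e)\in[b,t/2]$ is measurable in $e$ and that
\[
\int_r^{R(e)}p_e(s)\,ds\leq\frac t2\,p_e(r)\qquad\text{for all }e\text{ and all }r\in[b,R(e)].
\]
Then $\Lambda_B(t)\leq\pi\{x:|x|>R(x/|x|)\}$. In particular, $\Lambda_B(t)\to0$ as $t\to\infty$.
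\end{lemma}

\begin{proof}
Let $f\geq0$ be Lipschitz and vanish on $B$. For almost every $e$, $f$ is differentiable at $re$ for almost every $r$. Take such an $e$, and suppose that $f(re)$ first reaches $t$ at $r=\rho\leq R(e)$. Then $\int_b^\rho(|\nabla f(re)|-1)^+dr\geq t-\rho\geq t/2$, so
\[
\int_b^\rho(|\nabla f(re)|-1)^+p_e(r)\,dr\geq\frac t2\min_{[b,\rho]}p_e\geq\int_\rho^{R(e)}p_e(s)\,ds .
\]
Integrating over $e$ gives $\cE(f)\geq\pi\{f\geq t,\ |x|\leq R(x/|x|)\}$, which proves the bound. Any constant $R\geq b$ satisfies the hypothesis once $t$ is large, and this gives the limit.
\end{proof}

The next lemma is a co-area inequality in space and time. Here $\nabla$ acts on $x$ only.

\begin{lemma}\label{lem:coarea}
Let $F:\R^d\times[0,t]\to[0,1]$ be Lipschitz, non-increasing in its second argument $s$, and zero on $B\times[0,t]$. Then
\[
\int F(x,t)\,\pi(dx)\leq\Lambda_B(t)+\int\!\!\int_0^t(|\nabla F|+\partial_sF)^+\,ds\,\pi(dx).
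\]
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$, let $G(x,s)=F(x,s)+\epsilon(t-s)$, and set
\[
f_y(x)=\Leb\{s\in[0,t]:G(x,s)>y\}.
\]
Since $G$ decreases in $s$ at rate at least $\epsilon$, the map $(x,y)\mapsto f_y(x)$ is Lipschitz. For $y>\epsilon t$, the function $f_y$ vanishes on $B$ and equals $t$ on $\{F(\cdot,t)>y\}$. Therefore
\begin{equation}\label{eq:level}
\pi(F(\cdot,t)>y)\leq\Lambda_B(t)+\cE(f_y).
\end{equation}
At points where $f_y\in\{0,t\}$, the gradient of $f_y$ is zero if it exists. If $s=f_y(x)\in(0,t)$, then $G(\cdot,f_y(\cdot))=y$ near $x$. If moreover $G$ is differentiable at $(x,s)$, this gives $\nabla f_y(x)=\nabla G(x,s)/|\partial_sG(x,s)|$. For almost every $x$, $G$ is differentiable at $(x,s)$ for almost every $s$. For these $x$, the bi-Lipschitz substitution $y=G(x,s)$ yields
\[
\int(|\nabla f_y(x)|-1)^+dy=\int_0^t(|\nabla G|+\partial_sG)^+ds\leq\int_0^t(|\nabla F|+\partial_sF)^+ds .
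\]
Integrate \eqref{eq:level} over $y\in(\epsilon t,1)$ and let $\epsilon\to0$.
\end{proof}

We can now construct the routes. The essential point of the next lemma is that the bound in (b) holds for the sum over all time scales. Treating each scale separately would give a bound proportional to the number of scales. The existence of one flow that serves all time horizons is in the spirit of Gale \cite{Gale}, and the slicing in the proof is a version of Maz'ya's truncation method \cite{Mazya}.

\begin{lemma}\label{lem:routes}
Let $t_j=2^jt_0$ for $j\geq0$, where $t_0>0$. Let $\Omega_j$ be the set of $1$-Lipschitz paths $\gamma:[0,t_j]\to\R^d$ with $\gamma(0)\in B$. There are finite measures $Q_j$ on $\Omega_j$ such that
\begin{enumerate}
\item[(a)] $\sum_jQ_j(\gamma(t_j)\in\cdot)=\pi$;
\item[(b)] $\sum_jt_j^{-1}\int_0^{t_j}Q_j(\gamma(s)\in\cdot)\,ds\leq3\pi$;
\item[(c)] $\sum_{i>j}|Q_i|\leq2\Lambda_B(t_j)$ for all $j\geq0$.
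\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Each $\Omega_j$ is compact in the uniform topology. Hence the set $\mathcal K$ of sequences of measures $Q=(Q_j)$ with $\sum_jQ_j(\gamma(t_j)\in\cdot)\leq\pi$ is convex and compact in the product of the weak topologies. For a bounded continuous $w\geq0$ and a finitely supported sequence $\lambda_j\geq0$, define
\[
\Psi(Q;w,\lambda)=\sum_j\int\frac1{t_j}\int_0^{t_j}w(\gamma(s))\,ds\,Q_j(d\gamma)-3\pi(w)+\sum_j\lambda_j\Big(1-\sum_{i\leq j}|Q_i|-2\Lambda_B(t_j)\Big).
\]
This is affine and lower semicontinuous in $Q$, and linear in $(w,\lambda)$. Suppose that $\min_Q\Psi\leq0$ for each $(w,\lambda)$. By Theorem \ref{thm:fan}, a single $Q$ then has $\Psi\leq0$ for all $(w,\lambda)$. Taking $\lambda=0$ gives (b). Taking $w=0$ gives $1-\sum_{i\leq j}|Q_i|\leq2\Lambda_B(t_j)$ for all $j$. By Lemma \ref{lem:rays} this forces $\sum_i|Q_i|=1$, and (a) and (c) follow.

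So fix $(w,\lambda)$, with $\lambda_j=0$ for $j>J$, and put $\Phi_j=\sum_{i<j}\lambda_i$. Let $H(x,s)\in[0,\infty]$ be the infimum of $\int_0^rw(\gamma(u))\,du$ over all $r\in[0,s]$ and all $1$-Lipschitz paths with $\gamma(0)\in B$ and $\gamma(r)=x$. When finite, it is attained, by the Arzel\`a--Ascoli theorem. Set
\[
g(x)=\min\Big\{\Phi_{J+1},\ \min_{j\leq J}\big(\Phi_j+H(x,t_j)/t_j\big)\Big\}.
\]
Discard the points $x$ with $g(x)=\Phi_{J+1}$. To every other $x$ assign the least minimising index $j$, and a path in $\Omega_j$ ending at $x$ that minimises the time average of $w$. Since $\Omega_j$ is compact and this average is continuous, the path can be selected measurably. A path may wait at $x$ after it arrives, so the average is at most $H(x,t_j)/t_j+w(x)$. The image of $\pi$ under this assignment is an element $Q$ of $\mathcal K$ with
\[
\Psi(Q;w,\lambda)\leq\pi(g)-2\pi(w)-2\sum_j\lambda_j\Lambda_B(t_j).
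\]
It remains to prove that
\begin{equation}\label{eq:dual}
\pi(g)\leq2\pi(w)+2\sum_j\lambda_j\Lambda_B(t_j).
\end{equation}

\emph{Step 2: regularisation.} For $L>0$, let $H_L(x,s)$ be the infimum of $\int_0^rw(\gamma(u))\,du+L(r-s)^+$ over the same paths, now with any $r\geq0$. By Arzel\`a--Ascoli, $H_L\uparrow H$ as $L\to\infty$. It therefore suffices to prove \eqref{eq:dual} for the function $g_L$ defined with $H_L$ in place of $H$.

The function $H_L$ vanishes for $x\in B$, and it is non-increasing and $L$-Lipschitz in $s$. Appending the segment $[x,x']$ to a path shows that
\[
H_L(x',s+|x'-x|)\leq H_L(x,s)+|x'-x|\max_{[x,x']}w .
\]
So $H_L$ is Lipschitz, and $|\nabla H_L|+\partial_sH_L\leq w$ almost everywhere.

\emph{Step 3: slicing.} From now on we consider only indices with $\lambda_j>0$. Define
\[
F_j=\min\Big\{1,\frac{(H_L-t_j\Phi_j)^+}{t_j\lambda_j}\Big\},\qquad
S_j(x)=\{s\in[0,t_j]:t_j\Phi_j<H_L(x,s)<t_j\Phi_{j+1}\}.
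\]
Then $\lambda_jF_j(x,t_j)=\Leb\{u\in[\Phi_j,\Phi_{j+1}):u<H_L(x,t_j)/t_j\}$. Any $u\in[0,g_L(x)/2)$ lies in one of the intervals $[\Phi_j,\Phi_{j+1})$, and for that $j$ we have $H_L(x,t_j)/t_j\geq g_L(x)-\Phi_j>u$. Hence $g_L\leq2\sum_j\lambda_jF_j(\cdot,t_j)$.

By Step 2, for almost every $(x,s)\in\R^d\times[0,t_j]$,
\[
(|\nabla F_j|+\partial_sF_j)^+\leq\frac{w(x)}{t_j\lambda_j}\mathbf 1\{s\in S_j(x)\}.
\]
Applying Lemma \ref{lem:coarea} to each $F_j$ on $[0,t_j]$, we obtain
\[
\pi(g_L)\leq2\sum_j\lambda_j\Lambda_B(t_j)+2\int w(x)\sum_j\frac{\Leb S_j(x)}{t_j}\,\pi(dx).
\]
We claim that the last sum is at most $1$. The intervals $(t_j\Phi_j,t_j\Phi_{j+1})$ are disjoint and move to the right as $j$ increases. Since $H_L(x,\cdot)$ is non-increasing, the sets $S_j(x)$ are disjoint and move to the left. If $k$ is the least index with $S_k(x)\neq\emptyset$, all of them therefore lie in $[0,t_k]$. As $t_j\geq t_k$ for $j\geq k$, the claim follows, and so does \eqref{eq:dual}.
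\end{proof}

Performing the trips one after another would produce a renewal process, in which a long trip shifts the timing of all later ones. Instead we let trips arrive as a Poisson process, and resolve overlaps by a hard-core thinning of Mat\'ern's type \cite{Matern}. A trip then has no influence beyond a fixed multiple of its own duration.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Step 1: the motion between trips.} Let $\pi_B=\pi(\cdot\mid B)$. The successive conditional distribution functions of $\pi_B$ define a triangular $C^1$ bijection from $B$ to $[0,1]^d$ that sends $\pi_B$ to Lebesgue measure \cite{Rosenblatt}. Its Jacobian matrix is bounded and has diagonal entries bounded away from zero. So its inverse $\Gamma$ is Lipschitz.

For $k=1,\dots,d$, take independent Poisson processes of \emph{background points} $(s,y)\in\R\times(0,1]$, with intensity $(2\sigma)^{-1}ds\,(y^{-2}dy+\delta_1(dy))$. Let $V^k_t$ be the supremum of $(y-|t-s|/\sigma)^+$ over the points of the $k$th process, with $\sup\emptyset=0$. For $0<v<1$,
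\[
\PP(V_t^k\leq v)=\exp\Big\{-\int_v^1(y-v)y^{-2}dy-(1-v)\Big\}=v .
\]
Hence $W_t=\Gamma(V_t^1,\dots,V_t^d)$ has law $\pi_B$. It depends only on the points with $|t-s|<\sigma$. Each $V^k$ is $(1/\sigma)$-Lipschitz, and we fix $\sigma$ so large that $W$ is $(1/2)$-Lipschitz.

\emph{Step 2: the trips.} Let $B'$ be the set of points within distance $1$ of $B$. Put $\tau=2(\diam B+1)$ and $K=3\max_{B'}\pi$. By dominated convergence we can choose $t_0\geq\tau$ such that
\begin{equation}\label{eq:tzero}
2\tau K\int_0^1\min\{\kappa^{-d},\ t_0^{-1}(1-\kappa)^{-d}\}\,d\kappa\leq\min_{B'}\pi .
\end{equation}
Take the measures $Q_j$ of Lemma \ref{lem:routes} and put $\ell_j=200\,t_j$. For $\gamma\in\Omega_j$, $u\in[0,1]$ and $v\in B$, define
\[
Y(r;\gamma,u,v)=\begin{cases}(1-r/\tau)\,v+(r/\tau)\,\gamma(u),&0\leq r\leq\tau,\\ \gamma(\min\{u+r-\tau,\ t_j\}),&\tau\leq r\leq\ell_j/2 .\end{cases}
\]
This is the first half of a trip of duration $\ell_j$. The particle joins the route, travels along it, and then rests at its end. For $\phi\in L^\infty(\pi)$, define the signed measure
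\[
\cA\phi=\sum_j\int Q_j(d\gamma)\,\phi(\gamma(t_j))\int_0^1du\int\pi_B(dv)\ \frac2{\ell_j}\int_0^{\ell_j/2}\delta_{Y(r;\gamma,u,v)}\,dr .
\]
By Lemma \ref{lem:routes}(a), its total mass is $\pi(\phi)$. Suppose that $|\phi|\leq1$, and consider the three stages in turn.

For the joining stage, let $N=\sum_jt_j^{-1}\int_0^1Q_j(\gamma(u)\in\cdot)\,du$. This measure is supported on $B'$, has mass at most $1/t_0$, and has density at most $K$ by Lemma \ref{lem:routes}(b). The density of $\pi_B$ is also at most $K$. So the image of $\pi_B\otimes N$ under $(v,y)\mapsto(1-\kappa)v+\kappa y$ is supported on $B'$ and has density at most $K\min\{\kappa^{-d},t_0^{-1}(1-\kappa)^{-d}\}$. By \eqref{eq:tzero}, this stage contributes at most $\pi/200$ in absolute value.

The travelling stage contributes at most $6\pi/200$ in absolute value, by Lemma \ref{lem:routes}(b). The resting stage occupies all but a fraction $2(\tau+t_j-u)/\ell_j\leq4/200$ of the time. By Lemma \ref{lem:routes}(a), its contribution differs from $\phi\pi$ by at most $4\pi/200$.

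Identifying measures with their densities with respect to $\pi$, we conclude that $\cA$ is an operator on $L^\infty(\pi)$ with $\|\cA-I\|\leq11/200$. Let
\[
h=1-\frac78\,\frac{\mathbf 1_B}{\pi(B)},\qquad\phi=\cA^{-1}h .
\]
We have $1/15\leq h\leq1$, and the Neumann series gives $\|\phi-h\|_\infty\leq11/189<1/15$. Thus
\begin{equation}\label{eq:phi}
0\leq\phi\leq2,\qquad\pi(\phi)=\pi(h)=\tfrac18,\qquad\cA\phi+\tfrac78\pi_B=\pi .
\end{equation}

\emph{Step 3: the schedule.} Independently for each $j$, and independently of $W$, take a Poisson process of \emph{trips of level $j$}. These are points $(s,\gamma,u,c)\in\R\times\Omega_j\times[0,1]^2$, with intensity
\[
\frac2{\ell_j}\,\phi(\gamma(t_j))\,ds\,Q_j(d\gamma)\,du\,dc .
\]
Such a trip occupies the time interval $(s-\ell_j/2,s+\ell_j/2)$. Let $a_j=2\int\phi(\gamma(t_j))\,Q_j(d\gamma)$, so that $a_j\leq4|Q_j|$ and $\sum_ja_j=1/4$. A given interval of length $\ell_j$ meets no trip of level at least $j$ with probability
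\[
q_j=\exp\Big\{-\sum_{i\geq j}a_i\frac{\ell_i+\ell_j}{\ell_i}\Big\}\geq e^{-1/2}>\tfrac12 .
\]
Say that a trip of level $j$ is \emph{performed} if it overlaps no other trip of level at least $j$, and $c\leq1/(2q_j)$. Performed trips occupy disjoint intervals. If $t$ lies in the interval of a performed trip $(s,\gamma,u,c)$ of level $j$, set
\[
X_t=Y(\ell_j/2-|t-s|;\gamma,u,W_t).
\]
Otherwise set $X_t=W_t$. The path of $X$ is continuous. While it joins or leaves a route, its speed is at most $1/2+(\diam B+1)/\tau=1$. At all other times its speed is also at most $1$.

By the Mecke formula \cite[Theorem 4.1]{LP}, the performed trips have exactly half the intensity displayed above. Since $W_t$ has law $\pi_B$ and is independent of the trips,
\[
\PP(X_t\in\cdot,\ t\text{ lies in a performed trip})=\cA\phi .
\]
The complementary event has probability $7/8$ and contributes $\frac78\pi_B$. By \eqref{eq:phi}, $X_t$ has law $\pi$.

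\emph{Step 4: the Markov property and the rate.} Say that a point with time coordinate $s$ is \emph{alive} during $[s-\rho,s+\rho)$, where $\rho=\sigma$ for a background point and $\rho=3\ell_j/2$ for a trip of level $j$. Let $Z_t$ be the configuration of the points alive at time $t$, with $s$ replaced by $s-t$. The expected number of trips in $Z_t$ is $3\sum_ja_j<\infty$. We take for $E$ the standard Borel space of configurations with finitely many trips and with finitely many background points in $\{y>\epsilon\}$ for each $\epsilon>0$.

Points are born according to a time-homogeneous Poisson process, and they age and die deterministically. So $Z$ is a time-homogeneous Markov process, and the law $\mu$ of $Z_0$ is invariant. If a trip of level $j$ covers $t$, then it is alive at time $t$, and so is every trip of level $i\geq j$ that overlaps it, because $\ell_j+\ell_i/2\leq3\ell_i/2$. Hence $X_t=\chi(Z_t)$ for a measurable map $\chi$. The speed bound in Step 3 is deterministic, so it holds from every initial configuration. Thus $Z$ is a unit speed sampler for $\pi$.

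Let $R(z)<\infty$ be the supremum of the remaining lifetimes of the points of $z$. Run a copy from $z$ and a copy from $\mu$, using the same births after time $0$. They agree once the initial points of both have died, so
\[
\Delta_z(t)\leq\mathbf 1\{R(z)>t\}+\mu(R>t).
\]
For $t\geq t_*:=\max\{2\sigma,3\ell_0\}$, let $j$ be the largest index with $3\ell_j\leq t$. Then $t_j>t/1200$, and only trips of level above $j$ can live longer than $t$. By Lemma \ref{lem:routes}(c),
\[
\mu(R>t)\leq3\sum_{i>j}a_i\leq12\sum_{i>j}|Q_i|\leq24\,\Lambda_B(t/1200).
\]
Both bounds follow, with $t_*(z)=\max\{t_*,R(z)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Suppose that a sampler converges at rate $r$, and choose $C$ with $\mu(M\leq C)>3/4$. Theorem \ref{thm:main}(i) gives $\Lambda(5t)\leq Cr(t)$ for all $t>0$. Conversely, if $\Lambda\leq Cr$, the sampler of Theorem \ref{thm:main}(ii) converges at rate $r(\cdot/1200)$.
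\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
(a) The lower bound follows from \eqref{eq:dist} with $A$ a large ball. For the upper bound, the hypothesis lets us take $b$ so large that every $p_e$ is non-increasing on $[b,\infty)$. Lemma \ref{lem:rays} then applies with $R=t/2$ and gives $\Lambda_B(t)\leq\pi(|x|>t/2)$ for $t\geq2b$.

(b) Suppose that $\Lambda(t)\leq Ce^{-ct}$. For large $|x|$, \eqref{eq:dist} gives $T(x)\leq\Lambda(|x|/2)$. Letting $g$ in \eqref{eq:cond} approach the indicator of a half-line gives $\Lambda(t)\geq T(x)-t\pi(x)$, and so $T(x)\leq2\Lambda\big(T(x)/(2\pi(x))\big)$. These two bounds imply \eqref{eq:oned} for large $|x|$. Since $T\leq1/2$, it holds on any compact set after decreasing $c$.

Conversely, assume \eqref{eq:oned} and let $t\geq2b$. For $e=\pm1$, let $R(e)$ be the least $r\geq b$ with $\max\{r,T(re)/\pi(re)\}\geq t/2$. Lemma \ref{lem:rays} applies, and $T(R(e)e)\leq\exp\{-ct/2\}$. Hence $\Lambda_B(t)\leq2\exp\{-ct/2\}$, and the sampler constructed above is exponentially ergodic.
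\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
(a) Here $T(x)\leq Ce^{-|x|}$ and $\pi(x)\geq ce^{-|x|}/\langle x\rangle$, so \eqref{eq:oned} holds. Now let $a$ be a large zero of the cosine. Let $g$ rise linearly from $0$ to $1$ on $[a-1/2,a+1/2]$ and be constant on either side. On this interval $\sin^2\geq3/4$, while $\sin^2\leq1/4$ within distance $1/2$ of the next zero of the sine. Hence
\[
\pi(|g'|)=\pi(|g'|^2)\leq Ce^{-a}a^{-3/4},\qquad\pi(g=1)\geq ce^{-a}a^{-1/4},\qquad\pi(g=0)\geq\tfrac12 .
\]
Letting $a\to\infty$ shows that both inequalities fail.

(b) The claim about \eqref{eq:dist} holds because $\pi$ has exponential tails and every set of mass at least $1/2$ meets a fixed ball.

For \eqref{eq:cond}, we use the fact that every log-concave probability measure $\rho$ satisfies
\[
\rho(|h-\rho(h)|)\leq C\rho(|x|^2)^{1/2}\rho(|\nabla h|)
\]
for Lipschitz $h$, with an absolute constant $C$ \cite{Bobkov}. Let $\rho$ be the law of $(\xi,\zeta)$ conditioned on $[-R,R]^2$, and let $h(u,v)=g(u,\sin(u^2)+v/\langle u\rangle)$. For large $R$, the second moment of $\rho$ is bounded, $\rho(h=0)\geq1/4$, and $|\nabla h|\leq CR|\nabla g|$ at corresponding points of the square. It follows that $\pi(g)\leq CR\,\pi(|\nabla g|)+Ce^{-R}$. Taking $R=t/C$ proves the claim.

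To bound $\Lambda$ from below, let $x_1<x_2<\dots$ be the positive solutions of $|\sin(x^2)|=1$. Then $x_n$ is of order $\sqrt n$, and the signs $s_n=\sin(x_n^2)$ alternate. Let $\psi(y)=\min\{1,(y+1/2)^+\}$ and, for a large integer $m$, define
\[
f(x,y)=\begin{cases}0,&x\leq x_m,\\ n-m+\psi(-s_ny),&x_n<x\leq x_{n+1},\quad m\leq n<2m,\\ m,&x>x_{2m}.\end{cases}
\]
Across the line $x=x_n$, this function is continuous where $s_ny\geq1/2$, and jumps by at most $2$ elsewhere. The average $f_\delta(x,y)=\delta^{-1}\int_0^\delta f(x-a,y)\,da$ is admissible in \eqref{eq:Lambda}. It has $|\partial_yf_\delta|\leq1$, and so $(|\nabla f_\delta|-1)^+\leq|\partial_xf_\delta|$. By the Gaussian tail bound,
\[
\limsup_{\delta\to0}\cE(f_\delta)\leq2\sum_{n=m}^{2m}\int_{s_ny<1/2}\pi(x_n,y)\,dy\leq C\sum_{n\geq m}e^{-x_n^2/8}\leq Ce^{-cm}.
\]
For $\delta\leq1$ we also have $\pi(f_\delta\geq m)\geq\PP(\xi>x_{2m}+1)\geq e^{-C\sqrt m}$. Thus $\Lambda(m)\geq e^{-C\sqrt m}/2$ for large $m$. The result follows since $\Lambda$ is non-increasing.
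\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zz}]
Let $m(t)=\pi(|x|>t/2)$, which is asymptotic to a positive multiple of $t^{-\nu}$. Fix $\epsilon\in(0,1/4)$ and put $s=\epsilon t$.

Consider any unit speed sampler started from $\mu$, and let $A=\{|x|>s\}$. If $|X_{t/2}|>t/2+s$, then both $X_0$ and $X_t$ lie in $A$. We compare the probability of $\{\mathbf 1_A(X_0)=\mathbf 1_A(X_t)\}$ with its value under independence, and get
\[
\bar\Delta(t)\geq2\big(\PP_\mu(X_0\in A,X_t\in A)-\pi(A)^2\big)\geq2m(t+2s)-2m(2s)^2 .
\]
The lower bound follows on letting $t\to\infty$ and then $\epsilon\to0$.

Now consider the canonical Zig-Zag process, and let $\tau_0$ be the hitting time of $0$ by $X$. The velocity is reversed only while the particle moves away from $0$. Suppose that $|X_{t/2}|\leq t/2$. If the particle is moving inwards at that time, it reaches $0$ by time $t$. If it is moving outwards, it was at $0$ at time $t/2-|X_{t/2}|$. Hence $\PP_\mu(\tau_0>t)\leq m(t)$.

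The excursions from $0$ have independent durations, each exceeding $r$ with probability $\pi(r/2)/\pi(0)$. The expected number of excursions that begin in $[0,s]$ is at most $C(1+s)$. Therefore, with $C'$ independent of $\epsilon$,
\begin{equation}\label{eq:nozero}
\PP_{(0,+1)}(X\text{ has no zero in }[s,t-s])\leq C'(1+s)\,t^{-1-\nu}\leq m(t),
\end{equation}
where the last step holds when $\epsilon$ is small and $t$ is large.

Write $\Delta=\Delta_{(0,+1)}$, which equals $\Delta_{(0,-1)}$ by symmetry and is non-increasing. By \cite[Corollary 1]{VR}, $\Delta(t)=O(t^{-k})$ for every $k<\nu$. So $\Delta(s)^2$ and $m(s)\Delta(s)$ are both $o(t^{-\nu})$.

Let $\eta^+-\eta^-$ be the Jordan decomposition of $\PP_{(0,+1)}(Z_s\in\cdot)-\mu$. Each part has mass $\Delta(s)$. Put $e^\pm=\int\PP_z(\tau_0>t-2s)\,\eta^\pm(dz)$. Since $\eta^-\leq\mu$, we have $e^-\leq m(t-2s)$. Since $\eta^+\leq\PP_{(0,+1)}(Z_s\in\cdot)$, \eqref{eq:nozero} gives $e^+\leq m(t)$. Run both parts for a further time $t-s$. The mass that hits $0$ by time $t-2s$ ends, after normalisation, within $\Delta(s)$ of $\mu$. So for every measurable $G\subset E$,
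\[
\PP_{(0,+1)}(Z_t\in G)-\mu(G)\leq2\Delta(s)^2+e^+(1-\mu(G))+e^-\mu(G)\leq2\Delta(s)^2+m(t-2s).
\]
It follows that $\limsup_{t\to\infty}\Delta(t)/m(t)\leq1$. Finally, we split according to whether $\tau_0\leq s$, $s<\tau_0\leq t-s$ or $\tau_0>t-s$, and obtain
\[
\bar\Delta(t)\leq\Delta(t-s)+m(s)\Delta(s)+m(t-s).
\]
Letting $t\to\infty$ and then $\epsilon\to0$ gives $\limsup_{t\to\infty}\bar\Delta(t)/m(t)\leq2$.
\end{proof}

\section{Discussion}

Vasdekis and Roberts \cite{VR} attribute the speed of the one-dimensional Zig-Zag process to its momentum, which carries it from the tails to the mode without turning back. Theorem \ref{thm:zz} shows that on Student targets no other mechanism of the same speed can do better asymptotically, even by a constant factor. Theorem \ref{thm:main} shows that trips out and back from a central region remain optimal, up to constants, for every target in every dimension. In general the trips have to follow curved routes and pause at their destinations, so that no bottleneck is overloaded.

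Theorem \ref{thm:main} also separates the limitations of an algorithm from those of the target. If $\Lambda$ decays slowly, no choice of refresh rate, bounce kernel or auxiliary variables can help, and one has to give up bounded speed, as in \cite{SUZZ}. In the other direction, $\Lambda$ can certify exponential ergodicity where no sampler contracts exponentially in $L^2$. Indeed, the semigroup $P_t$ of a unit speed sampler satisfies $\|P_t(g\circ\chi)-g\circ\chi\|_{L^2(\mu)}\leq t\|\nabla g\|_{L^2(\pi)}$. For the target in Proposition \ref{prop:ex}(a), every such semigroup therefore has norm $1$ on the mean-zero functions at all times, although one of them is exponentially ergodic.

The sampler of Theorem \ref{thm:main}(ii) is a benchmark and not a practical algorithm. Its routes are obtained by duality and depend on the whole of $\pi$. The time $t_*$ depends on $\pi$ and $d$, so the theorem concerns long times and does not bound the initial burn-in. Samplers with unbounded velocities, such as Gaussian ones, are outside its scope. We do not know whether the rate $\Lambda$ can always be attained, in the range between polynomial and exponential, by a process with finitely many velocity states, or how close one can come using only local evaluations of $U$ and $\nabla U$.

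\end{document}
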